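\documentclass[11pt, reqno]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
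\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Quadratic Cost of Compression in\\ Output-Sensitive Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithms of Pagh and of Uffenheimer and Weinstein compute $rn$ linear measurements of the product of two $n\times n$ matrices, and obtain from them a matrix $C$ with $\E\fro{C-AB}^2\le(1-\delta)\fro{AB}^2$, where $\delta=\Theta(r/n)$. We ask how much of this guarantee survives if $A$ and $B$ are first compressed \emph{separately}, to $rn$ numbers each. The answer is $\delta=\Theta(r^2/n^2)$, so sampling rows of $A$ and columns of $B$ is optimal up to a constant. This holds for adaptive linear sketches of real matrices, and for arbitrary encodings of $w$-bit integer matrices when $10\log_2(n/r)\le w\le\sqrt n$. Earlier lower bounds stop at $\delta=O(r/n)$, which is the truth for Gaussian matrices. For linear sketches we also determine the entire transition between the two rates, as a function of the amount of cancellation in $AB$.

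The proof uses cancellation to place a random matrix between the two factors, shared so that neither encoder knows it. A Hermite estimate shows that the encoders then cannot agree on which part of the inner dimension to keep.
\end{abstract}

\section{Introduction}

Large matrices are often compressed before they are multiplied. The weights of a neural network, for example, are quantized before the activations are known. In such settings each factor is encoded without access to the other, and the product has to be estimated from the two encodings. The error that matters is the error relative to the size of the product.

Approximate matrix multiplication (AMM) has two classical guarantees. For $n\times n$ matrices and a parameter $r\le n$, one can compute in $\tilde O(rn^2)$ time an unbiased estimate $C$ satisfying either of
\begin{equation}\label{eq:known}
\E\fro{C-AB}^2=O\Big(\frac1r\fro A^2\fro B^2\Big),\qquad\quad
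\E\fro{C-AB}^2=O\Big(\frac nr\fro{AB}^2\Big).
\end{equation}
The first is obtained by compressing each factor to $rn$ numbers \cite{DKM06,Sar06}. The second, \emph{output-sensitive}, guarantee is due to Pagh \cite{Pag13}; see \cite{BFN26} for faster algorithms based on fast matrix multiplication. Uffenheimer and Weinstein \cite{UW26} obtain it by rotating both factors and computing $rn$ entries of the rotated product. Their biased version has error $(1-\frac rn)\fro{AB}^2$, and we say that it \emph{captures} an $r/n$ fraction of the product. They stress that their method does not compress the factors. This suggests a question which, to our knowledge, has not been considered:
\begin{center}
\emph{What fraction of $AB$ can be captured if each factor is first compressed to $rn$ numbers?}
\end{center}

The closest earlier work is that of Ordentlich and Polyanskiy \cite{OP24}. They determine the optimal error of separate compression for independent Gaussian matrices, and give a quantizer for arbitrary matrices which attains it in the Gaussian case. Below $0.906$ bits per entry, the captured fraction is \emph{linear} in the rate. They also point out that the usual sketches have poor error relative to $\fro{AB}$, with Pagh's as the exception, and that Pagh's sketch with $m$ buckets stores $n\min\{m,n\}$ numbers per factor. At $m=rn$ this is no compression at all. Communication lower bounds for error relative to $\fro A\fro B$ were proved by Clarkson and Woodruff \cite{CW09}. Lower bounds in terms of the nuclear norm of $AB$ are known for dithered scalar quantizers \cite{SMV26}. Two-party protocols for sparse products, norms and heavy entries are studied in \cite{VWWZ15,WZ18}. None of these results excludes a scheme that captures $\Omega(r/n)$ of every product. Indeed, no bound which remains valid for one-way communication can do so, since a decoder who holds $B$ captures $r/n$ from $r$ random rows of $A$.

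We show that the correct fraction is $\Theta(r^2/n^2)$. More generally, suppose that two integer matrices are compressed, in any way, to fractions $r_A/n$ and $r_B/n$ of their bit lengths. Under a mild condition on the word length, the best worst-case captured fraction is $\Theta(r_Ar_B/n^2)$ (Theorem~\ref{thm:words}). Matching the guarantee of \cite{UW26} with messages of equal length therefore takes $\Theta(n\sqrt{rn})$ words per factor, which is $\sqrt{n/r}$ times the size of their sketch of the product.

The loss is caused by cancellation. Consider the inputs with $\fro A\fro B\le\kappa\sqrt n\fro{AB}$, so that $\kappa^2$ bounds the ratio between the two guarantees in \eqref{eq:known}. For every $\kappa\ge64$, the best fraction captured from $rn$ linear measurements of each factor is
\begin{equation}\label{eq:law}
\delta=\Theta\Big(\frac{r}{\kappa^2n}+\frac{r^2}{n^2}\Big)\tag{compression tradeoff}
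\end{equation}
(Theorem~\ref{thm:kappa}). Gaussian matrices have $\kappa\approx1$, and lie at the easy end of this range. The work \cite{UW26} grew out of an attempt to show that they are the hardest inputs for AMM. For output-sensitive error under compression, they are easier than the worst case by a factor of $n/r$.

Two ideas in the proof have precedents. Splitting a secret between the players, so that they cannot coordinate their messages, underlies the generalized addressing function of \cite{BGKL03}; see also \cite{BJKS02}. Hiding the relevant data at a random scale is the device by which \cite{CW09} gains a factor of the word length. In our setting both must be realized inside a single real matrix product, where the two shares are necessarily highly correlated. Most of the work goes into showing that the encoders cannot exploit this correlation.

\section{Compressing the Factors Separately}

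\subsection{Preliminaries}

Throughout, $K$ and $c$ denote positive absolute constants which may change from line to line, and $n$ is larger than an absolute constant. A \emph{standard} matrix has i.i.d.\ $\mathcal N(0,1)$ entries. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats.

\begin{definition}
In a \emph{compression scheme}, Alice sends a message $M_A$ depending on $A$, Bob sends a message $M_B$ depending on $B$, and a referee outputs a matrix $C$ depending on the two messages. All three share a random seed, and may use arbitrary measurable functions. A message of \emph{$m$ bits} takes at most $2^m$ values for each seed. A message of \emph{$m$ measurements} consists of the exact values of $m$ linear functionals of the sender's matrix, each of which may be chosen after seeing the previous values. The scheme \emph{captures} $\delta\in[0,1]$ on a class of inputs if every pair in the class satisfies
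$$\E\fro{C-AB}^2\le(1-\delta)\fro{AB}^2.$$
\end{definition}

If $C$ is unbiased and $\E\fro{C-AB}^2\le v\fro{AB}^2$, then $C/(1+v)$ captures $1/(1+v)$. Upper bounds on $\delta$ therefore give lower bounds on the variance of unbiased schemes.

A distribution with mean $\mu$ has relative entropy at least $\nrm\mu^2/2$ with respect to the standard Gaussian, by the Donsker--Varadhan formula with test function $\ip{\mu,\cdot}$. Hence a standard matrix $\Xi$ and a finitely valued random variable $M$ satisfy
\begin{equation}\label{eq:info}
\E\fro{\E[\Xi\mid M]}^2\le2\,\mathsf I(\Xi;M).
\end{equation}

We use the following facts about Hermite expansions (see \cite{Jan97}). For functions of a standard matrix $x$, let $\ip{\cdot,\cdot}$ and $\nrm\cdot$ be the $L^2$ inner product and norm. For matrix-valued functions, $\nrm P^2=\E\fro P^2$. The space $L^2$ is the orthogonal sum of the spaces $\cH_k$ spanned by the Hermite polynomials of total degree $k$. The derivative $\partial_{ij}$ maps $\cH_{k+1}$ to $\cH_k$. Its adjoint is $\partial_{ij}^*=x_{ij}-\partial_{ij}$, and
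$$\partial_{ij}\partial^*_{i'j'}-\partial^*_{i'j'}\partial_{ij}=\one[i=i',\,j=j'].$$
The operator $N=\sum_{i,j}\partial_{ij}^*\partial_{ij}$ equals $k$ on $\cH_k$. For orthogonal projections $\Pi_1,\Pi_2$, the positive semidefinite operator
$$N(\Pi_1,\Pi_2)=\sum_{i,i',j,j'}(\Pi_1)_{ii'}(\Pi_2)_{jj'}\,\partial^*_{ij}\partial_{i'j'}$$
counts the degree in the block $\Pi_1x\Pi_2$ only. Suppose that $U,V$ are standard matrices which are $\rho$-correlated on this block, and equal on its orthogonal complement. Then Mehler's formula gives
\begin{equation}\label{eq:mehler}
\E[f(U)g(V)]=\ip{f,\rho^{N(\Pi_1,\Pi_2)}g}.
\end{equation}
We also need a routine bound on Gaussian divergences. It holds equally with the roles of rows and columns exchanged.

\begin{lemma}\label{lem:div}
Let $x$ have size $a\times b$. For $g_1,\dots,g_b\in\cH_k$ and $f_1,\dots,f_a\in\cH_{k+1}$,
$$\sum_i\Big\|\sum_j\partial^*_{ij}g_j\Big\|^2\le(k+a)\sum_j\nrm{g_j}^2,\qquad
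\sum_j\Big\|\sum_i\partial_{ij}f_i\Big\|^2\le(k+a)\sum_i\nrm{f_i}^2.$$
\end{lemma}
\begin{proof}
By the commutation relation, the first left-hand side equals $a\sum_j\nrm{g_j}^2+\sum_{i,j,j'}\ip{\partial_{ij'}g_j,\partial_{ij}g_{j'}}$. By Cauchy--Schwarz, the last sum is at most $\sum_{i,j,j'}\nrm{\partial_{ij'}g_j}^2=k\sum_j\nrm{g_j}^2$. The second inequality is the same bound for the adjoint map.
\end{proof}

\subsection{Proof Idea}

Suppose first that the factors $F,G$ are independent standard matrices. The referee's best estimate of $FG$ is $\hat F\hat G$, the product of the conditional means given the messages. Its expected squared norm is $\tr(PQ)$, where $P=\E[\hat F^\top\hat F]$ and $Q=\E[\hat G\hat G^\top]$. The message sizes bound only $\tr P$ and $\tr Q$. The players obtain a linear rate by \emph{aligning} $P$ with $Q$, for instance by keeping the same $r$ inner coordinates.

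Now insert a standard matrix $\Delta$, known to neither player, and ask for $F\Delta G$. Alignment is no longer possible, because $\E\tr(P\Delta Q\Delta^\top)=\tr P\cdot\tr Q$. This is the quadratic rate. However, $\Delta$ has to be contained in the inputs. We split it as $\sigma\Delta=V-U$, with $\sigma$ small, and use the identity
$$\begin{pmatrix}F&-FU\end{pmatrix}\begin{pmatrix}VG\\G\end{pmatrix}=\sigma F\Delta G.$$
Now $P$ may depend on $U$ and $Q$ may depend on $V$, in an arbitrary way, while $U$ and $V$ together determine $\Delta$. Lemma~\ref{lem:share} shows that this dependence is of little use.

To count words rather than bits, we make $\Delta$ annihilate the leading $s$ digits of $F$ and the leading $t$ digits of $G$, for random $s$ and $t$. The players do not know which digits matter, so they must spread their messages over all of them. The shares are now correlated in a way that depends on $s$ and $t$, and Lemma~\ref{lem:decouple} shows that this is of little use too.

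\subsection{The Hard Distribution}

Let $h=\lfloor n/4\rfloor$ and $d=2h$. The distribution has two parameters, an integer $\ell\ge1$ and a real $\sigma\in(0,1]$. Put
$$\rho=1-\sigma^2/2,\qquad\eps=\sqrt{1/h+\sigma^2}.$$

\begin{algorithm}[h]
\caption{Sampling a Hard Pair}\label{alg:hard}
\begin{algorithmic}[1]
\Require{parameters $\ell,\sigma$. All draws are independent.}
\Ensure{$n\times n$ matrices $A,B$.}
\State{Draw $s,t$ uniformly from $\{1,\dots,\ell\}$, and standard $F^\circ,\tilde F\in\R^{h\times d}$ and $G^\circ,\tilde G\in\R^{d\times h}$.}
\State{Set $\bar F=\sqrt{1-4^{-s}}\,F^\circ$, \ $F=\bar F+2^{-s}\tilde F$, \ $\bar G=\sqrt{1-4^{-t}}\,G^\circ$, \ $G=\bar G+2^{-t}\tilde G$.}
\State{By a fixed measurable rule, choose orthonormal bases $L,R\in\R^{d\times h}$ of $\ker\bar F$ and $\ker\bar G^\top$.}
\State{Draw standard $U\in\R^{d\times d}$ and $U'\in\R^{h\times h}$. Set $U_0=L^\top UR$ and $V_0=\rho U_0+\sqrt{1-\rho^2}\,U'$.}
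\State{Set $\Delta=(V_0-U_0)/\sigma$ and $V=U+\sigma L\Delta R^\top$.}
\State{\Return $A=\begin{pmatrix}F&-FU/\sqrt d\end{pmatrix}$ and $B=\begin{pmatrix}VG/\sqrt d\\G\end{pmatrix}$, padded with zeros.}
\end{algorithmic}
\end{algorithm}

\textbf{The product.} Since $\bar FL=0$ and $R^\top\bar G=0$, we have, ignoring the padding,
\begin{equation}\label{eq:Z}
AB=\tau Z,\qquad Z=(\tilde FL)\,\Delta\,(R^\top\tilde G),\qquad\tau=\sigma2^{-s-t}/\sqrt d.
\end{equation}
The three factors of $Z$ are independent standard $h\times h$ matrices, so $\E\fro Z^2=h^4$ and $\E\fro Z^4\le Kh^8$.

\begin{remark}\label{rem:facts}
The following properties are immediate from the construction.
\begin{itemize}
\item Given $(s,t,\bar F,\bar G,\tilde F,\tilde G)$, each of $U,V$ is standard. In particular, given $s,t$, each of $(F,U)$ and $(G,V)$ is a pair of independent standard matrices.
\item Under the first conditioning, $U^\perp=U-LU_0R^\top=V-LV_0R^\top$ is independent of $(U_0,V_0)$. Thus \eqref{eq:mehler} applies with $\Pi_1=LL^\top$ and $\Pi_2=RR^\top$. Unconditionally, these are independent uniformly random projections of rank $h$ in $\R^d$.
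\item The matrices $\tilde F,\tilde G$ and the tuple $\cD=(s,t,\bar F,\bar G,U,V)$ are mutually independent. We will give $\cD$ to the referee for free. It determines $L,R,\Delta$ and $\tau$.
\end{itemize}
\end{remark}

\subsection{Error Analysis}

We begin with the estimate that prevents alignment.

\begin{lemma}\label{lem:share}
Let $U_0,V_0$ be $\rho$-correlated standard $h\times h$ matrices, and let $\Delta=(V_0-U_0)/\sigma$. For all bounded functions $P=P(U_0)$ and $Q=Q(V_0)$ with values in the symmetric $h\times h$ matrices,
$$\big|\E\tr(P\Delta Q\Delta^\top)-\E[\tr P\cdot\tr Q]\big|\le(1+2\sigma^2h)\,\nrm P\,\nrm Q.$$
\end{lemma}
\begin{proof}
Both sides are continuous in $P,Q\in L^4$, where polynomials are dense, so assume that $P$ and $Q$ are polynomial. The entry $\Delta_{ij}$ has covariance $\sigma/2$ with $(V_0)_{ij}$, covariance $-\sigma/2$ with $(U_0)_{ij}$, and is independent of the other entries. Let $D_{ij}=\partial/\partial(V_0)_{ij}-\partial/\partial(U_0)_{ij}$. Two Gaussian integrations by parts give, for every polynomial $\Phi(U_0,V_0)$,
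$$\E[\Delta_{ij}\Delta_{i'j'}\Phi]=\one[i=i',\,j=j']\,\E\Phi+\frac{\sigma^2}4\E[D_{ij}D_{i'j'}\Phi].$$
Take $\Phi=P_{ii'}Q_{jj'}$ and sum over all four indices. By \eqref{eq:mehler} and the symmetry of $P,Q$, the difference that we must bound equals $\frac{\sigma^2}4(S_1-2S_2+S_3)$, where
\begin{gather*}
S_1=\sum_{i,i'}\Big\langle P_{ii'},\ \rho^N\sum_{j,j'}\partial_{ij}\partial_{i'j'}Q_{jj'}\Big\rangle,\qquad
S_3=\sum_{j,j'}\Big\langle\sum_{i,i'}\partial_{ij}\partial_{i'j'}P_{ii'},\ \rho^NQ_{jj'}\Big\rangle,\\
S_2=\sum_{i',j}\Big\langle\sum_i\partial_{ij}P_{ii'},\ \rho^N\sum_{j'}\partial_{i'j'}Q_{jj'}\Big\rangle.
\end{gather*}
Write $P^{(k)},Q^{(k)}$ for the components in $\cH_k$. Each of the three sums contains two contractions of the form in the second inequality of Lemma~\ref{lem:div}, or its transpose. In $S_1$, for example, we first contract $j'$ with $j$ fixed, and then contract $j$ with $i'$ fixed. So the contributions of $\cH_k$ to $S_1,S_2,S_3$ are bounded in absolute value by $\rho^k(k+h+1)$ times
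$$\nrm{P^{(k)}}\nrm{Q^{(k+2)}},\qquad\nrm{P^{(k+1)}}\nrm{Q^{(k+1)}},\qquad\nrm{P^{(k+2)}}\nrm{Q^{(k)}},$$
respectively. Summing over $k$ by Cauchy--Schwarz bounds the difference by $\sigma^2\sup_k\rho^k(k+h+1)\cdot\nrm P\nrm Q$. Finally, $\sigma^2k\rho^k\le\sigma^2ke^{-\sigma^2k/2}\le1$ and $h+1\le2h$.
\end{proof}

The next lemma says that noise on a random block acts on any fixed function almost like weaker noise on the whole matrix. This remains true if one player knows the rows of the block and the other knows its columns.

\begin{lemma}\label{lem:decouple}
Let $p,q$ be random $L^2$ functions of a standard $d\times d$ matrix, and let $\Pi_1,\Pi_2$ be uniformly random projections of rank $h$. If $(p,\Pi_1)$ is independent of $(q,\Pi_2)$, then
$$\big|\E\ip{p,\rho^{N(\Pi_1,\Pi_2)}q}-\ip{\E p,\rho^{N/4}\E q}\big|\le2\eps\,(\E\nrm p^2)^{1/2}(\E\nrm q^2)^{1/2}.$$
\end{lemma}
\begin{proof}
We first show that for a fixed function $f$, a fixed projection $\Pi$ of any rank $b$, and $\lambda>0$,
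\begin{equation}\label{eq:oneside}
\E_{\Pi_1}\big\|\big(e^{-\lambda N(\Pi_1,\Pi)}-e^{-\lambda N(I,\Pi)/2}\big)f\big\|^2\le(1/h+\lambda)\nrm f^2.
\end{equation}
After a rotation, $\Pi$ selects the first $b$ columns. Neither operator acts on the other columns, so we may fix them and integrate over them at the end. Thus we may assume that the variable has size $d\times b$ and that $\Pi=I$. Both operators preserve every $\cH_k$ and agree on constants, so we may also assume that $f\in\cH_k$ with $k\ge1$.

Put $S=\Pi_1-I/2$ and $Y_{ii'}=\sum_j\partial^*_{ij}\partial_{i'j}f$. Then $(N(\Pi_1,I)-k/2)f=\sum_{i,i'}S_{ii'}Y_{ii'}$. The matrix $S$ is symmetric and traceless, with $\fro S^2=d/4$, and its law is invariant under orthogonal conjugation. This action is irreducible on the traceless symmetric matrices, whose dimension is at least $d^2/2$. Hence the second-moment operator of $S$ on this space is a scalar, which is at most $1/(2d)$. Together with Lemma~\ref{lem:div}, this gives
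$$\E\nrm{(N(\Pi_1,I)-k/2)f}^2\le\frac1{2d}\sum_{i,i'}\nrm{Y_{ii'}}^2\le\frac{k+d}{2d}\sum_{i',j}\nrm{\partial_{i'j}f}^2=\frac{k(k+d)}{2d}\nrm f^2.$$
By convexity, $|e^{-\lambda z}-e^{-\lambda k/2}|\le\min\{\lambda,2/k\}\,|z-k/2|$ for all $z\ge0$, since the steepest chord is the one with $z=0$. By the spectral theorem, the left-hand side of \eqref{eq:oneside} is at most
$$\min\Big\{\lambda^2,\frac4{k^2}\Big\}\Big(\frac{k^2}{2d}+\frac k2\Big)\nrm f^2\le\Big(\frac2d+\lambda\Big)\nrm f^2,$$
which proves \eqref{eq:oneside}.

Now let $\lambda=-\ln\rho\le\sigma^2$. Condition on $(q,\Pi_2)$ and apply \eqref{eq:oneside} to $q$. By Cauchy--Schwarz, replacing $\rho^{N(\Pi_1,\Pi_2)}$ with $\rho^{N(I,\Pi_2)/2}$ changes the expected inner product by at most $\eps(\E\nrm p^2\,\E\nrm q^2)^{1/2}$. The new operator is self-adjoint, so we may move it onto $p$. Condition on $p$ and apply the transpose of \eqref{eq:oneside}, with $\Pi=I$ and parameter $\lambda/2$, averaging over $\Pi_2$. This replaces $\rho^{N(I,\Pi_2)/2}$ with $\rho^{N/4}$ at no greater cost. By independence, $\E\ip{p,\rho^{N/4}q}=\ip{\E p,\rho^{N/4}\E q}$.
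\end{proof}

For the next two statements, $(A,B)$ is drawn by Algorithm~\ref{alg:hard} and the encoders are deterministic. The messages consist of $m_A$ and $m_B$ bits. When $\ell=1$ we also allow them to consist of $m_A$ and $m_B$ measurements. Define
\begin{align*}
\hat F&=\E[\tilde F\mid s,\bar F,U,M_A],&p&=\E\big[\fro{\hat F}^2\mid s,\bar F,U\big],\\
\hat G&=\E[\tilde G\mid t,\bar G,V,M_B],&q&=\E\big[\fro{\hat G}^2\mid t,\bar G,V\big].
\end{align*}

\begin{lemma}\label{lem:budget}
Almost surely $p\le2m_A$ and $\E[p\mid U]\le2m_A/\ell$. Likewise, $q\le2m_B$ and $\E[q\mid V]\le2m_B/\ell$.
\end{lemma}
\begin{proof}
We treat Alice; the argument for Bob is the same. Fix $U$, which is independent of $(s,\bar F,\tilde F)$. Then $A$ is a linear function of $F$, and $M=M_A$ is a function of $F$ alone.

Suppose that the message consists of measurements. Given $s$ and $\bar F$, Gram--Schmidt turns them into at most $m_A$ adaptively chosen orthonormal measurements of $\tilde F$. Each answer is $\mathcal N(0,1)$ given the previous ones, and $\fro{\hat F}^2$ is the sum of their squares. So $p\le m_A$, which gives both claims because $\ell=1$.

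Suppose that the message consists of bits. Then \eqref{eq:info}, applied given $s$ and $\bar F$, shows that $p\le2m_A\ln2$. For the second claim, let $W$ be a standard Brownian motion in $\R^{h\times d}$, and put $W_j=W(1-4^{-j})$. Given $s=j$, the pair $(\bar F,F)$ has the law of $(W_j,W(1))$. In this coupling $M$ is the same function of $W(1)$ for every $j$, and $\tilde F$ corresponds to $\tilde F_j=2^j(W(1)-W_j)$. The normalized increment $\Xi_j=\frac{2^{j+1}}{\sqrt3}(W_{j+1}-W_j)$ is standard and independent of $W_j$. The Brownian bridge formula gives $\E[\Xi_j\mid W_j,W(1)]=\frac{\sqrt3}2\tilde F_j$. By \eqref{eq:info} and the Markov property,
$$\tfrac34\,\E[p\mid s=j]=\E\fro{\E[\Xi_j\mid W_j,M]}^2\le2\,\mathsf I(\Xi_j;M\mid W_j)=2\big(\mathsf H(M\mid W_j)-\mathsf H(M\mid W_{j+1})\big).$$
The sum over $j$ telescopes, so $\sum_{j\le\ell}\E[p\mid s=j]\le\frac83m_A\ln2\le2m_A$.
\end{proof}

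\begin{proposition}\label{prop:main}
Let $\theta=\sqrt{m_Am_B}/(\ell h^2)$. Then
$$\E\fro{\E[Z\mid\cD,M_A,M_B]}^2\le\Gamma h^4,\qquad\text{where}\quad\Gamma=(4+8\eps\ell)\,\theta^2+4\eps^2\theta.$$
\end{proposition}
\begin{proof}
Given $\cD$, the pairs $(\tilde F,M_A)$ and $(\tilde G,M_B)$ are independent. The law of the first depends only on $(s,\bar F,U)$, and that of the second only on $(t,\bar G,V)$. Hence $\E[Z\mid\cD,M_A,M_B]=\hat FL\Delta R^\top\hat G$, and its expected squared norm is $\E\tr(P\Delta Q\Delta^\top)$, where
$$P=L^\top\E[\hat F^\top\hat F\mid s,\bar F,U]\,L,\qquad Q=R^\top\E[\hat G\hat G^\top\mid t,\bar G,V]\,R.$$
Since $\E[\tilde F^\top\tilde F]=hI$, Jensen's inequality gives $0\preceq P\preceq hI$. Also $\tr P\le p$, so Lemma~\ref{lem:budget} gives $\E\fro P^2\le h\,\E p\le2hm_A/\ell$. The corresponding bounds hold for $Q$.

Given $(s,t,\bar F,\bar G,U^\perp)$, the matrix $P$ is a function of $U_0$ and $Q$ is a function of $V_0$. Apply Lemma~\ref{lem:share} under this conditioning, and average using Cauchy--Schwarz:
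\begin{equation}\label{eq:step}
\E\tr(P\Delta Q\Delta^\top)\le\E[pq]+(1+2\sigma^2h)\,\frac{2h\sqrt{m_Am_B}}\ell\le\E[pq]+4\eps^2\theta h^4.
\end{equation}

It remains to bound $\E[pq]$. Regard $p$ as a random function of the matrix $U$, determined by $(s,\bar F)$, and $q$ as a random function of $V$, determined by $(t,\bar G)$. Then $(p,\Pi_1)$ is independent of $(q,\Pi_2)$, and \eqref{eq:mehler} gives $\E[pq]=\E\ip{p,\rho^{N(\Pi_1,\Pi_2)}q}$. By Lemma~\ref{lem:budget}, the mean function of $p$ takes values in $[0,2m_A/\ell]$, and $\E\nrm p^2\le4m_A^2/\ell$. The same holds for $q$ with $m_B$. Since $\rho^{N/4}$ is a contraction, Lemma~\ref{lem:decouple} yields
$$\E[pq]\le\frac{4m_Am_B}{\ell^2}+\frac{8\eps m_Am_B}\ell=(4+8\eps\ell)\,\theta^2h^4.$$
Substituting in \eqref{eq:step} completes the proof.
\end{proof}

We can now answer the question. A \emph{$w$-bit matrix} has integer entries in $[-2^{w-1},2^{w-1})$.

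\begin{theorem}\label{thm:words}
Let $1\le r_A,r_B\le n$ and $1\le w\le\sqrt n$ be integers. Let $\delta^*$ be the supremum of the fractions captured on all pairs of $w$-bit $n\times n$ matrices by schemes with messages of $r_Anw$ and $r_Bnw$ bits. Then
$$\frac{r_Ar_B}{n^2}\le\delta^*\le K\Big(\frac{r_Ar_B}{n^2}+2^{-w/5}\Big).$$
In particular, $\delta^*=\Theta(r^2/n^2)$ when $r_A=r_B=r$ and $w\ge10\log_2(n/r)$.
\end{theorem}
\begin{proof}
For the first inequality, Alice sends $r_A$ random rows and Bob sends $r_B$ independently chosen random columns. The referee computes the corresponding block of $AB$ and sets the other entries to zero. Each entry lies in the block with probability $r_Ar_B/n^2$.

For the second, consider a scheme that captures $\delta$. We may assume that $w\ge10$. Draw $(A,B)$ by Algorithm~\ref{alg:hard} with $\ell=\lfloor w/10\rfloor$ and $\sigma=2^{-\ell}$, and let $T=2^{4\ell}$. Clip the entries to $[-T,T]$, obtaining $A^c,B^c$. Then round each entry, independently and without bias, to a neighboring multiple of $1/T$, obtaining $A',B'$. Since $T^2<2^{w-1}$, both $TA'$ and $TB'$ are $w$-bit matrices. Run the scheme on them, and let $C$ be its output divided by $T^2$.

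We claim that $\E[\fro{A'B'-AB}^2\mid s,t]\le Kh^3/T^2$. In this paragraph all expectations are conditional on $s,t$. By Remark~\ref{rem:facts}, the entries of $A$ and $B$ have bounded eighth moments. Write
$$A'B'-AB=(A'B'-A^cB^c)+(A^c-A)B^c+A(B^c-B).$$
Given $A,B$, the $(i,j)$ entry of the first term is a sum of $4h$ independent centered variables, with variances at most $(A_{ik}^2+B_{kj}^2+1)/T^2$. This term therefore satisfies the claimed bound. Clipping moves a number $z$ by at most $z^2/T$, so $\E\fro{A^c-A}^4$ and $\E\fro{B^c-B}^4$ are at most $Kh^4/T^4$. By Cauchy--Schwarz, it remains to check that $\E\op A^4$ and $\E\op{B^c}^4$ are at most $Kh^2$. For $A$ this follows from $\op A\le\op F(1+\op U/\sqrt d)$. For $B^c$, fix $V$ and unit vectors $x,y$. The function $G\mapsto x^\top B^cy$ is odd and $(1+\op V/\sqrt d)$-Lipschitz. Gaussian concentration and a union bound over $\frac14$-nets (see \cite{Ver18}) give $\E[\op{B^c}^4\mid V]\le Kh^2(1+\op V/\sqrt d)^4$. Averaging over $V$ proves the claim.

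Let $Z'=A'B'/\tau$. Since $\tau^2\ge2^{-6\ell}/d$, the claim gives $\E\fro{Z'-Z}^2\le\nu^2h^4$ with $\nu=K2^{-\ell}$. Let $\cV$ consist of $\cD$, both messages, the seed of the scheme, and the independent uniform thresholds used for rounding. Once the seed and thresholds are fixed, the messages are functions of $A$ and of $B$. So Proposition~\ref{prop:main} gives $\E\fro{\E[Z\mid\cV]}^2\le\Gamma h^4$.

On the other hand, the guarantee of the scheme holds for every input, so $\E\fro{C/\tau-Z'}^2\le(1-\delta)\E\fro{Z'}^2$. The matrix $C/\tau$ is a function of $\cV$, and the conditional mean is the best such estimate. Hence $\E\fro{\E[Z'\mid\cV]}^2\ge\delta\,\E\fro{Z'}^2$. By the triangle inequality, $\sqrt\delta\,(1-\nu)\le\sqrt\Gamma+\nu$, and so $\delta\le2\Gamma+8\nu^2$.

Here $\theta=\sqrt{r_Ar_B}\,nw/(\ell h^2)$ satisfies $1/h\le\theta\le K\sqrt{r_Ar_B}/n\le K$. Also $\eps\ell\le\ell/\sqrt h+\ell2^{-\ell}\le K$, because $w\le\sqrt n$. Therefore $\Gamma\le K(\theta^2+4^{-\ell})$, and the theorem follows from $4^{-\ell}\le4\cdot2^{-w/5}$.
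\end{proof}

A single scale suffices to determine the dependence on cancellation. Let $\cI_\kappa$ be the class of pairs of real $n\times n$ matrices with $\fro A\fro B\le\kappa\sqrt n\fro{AB}$.

\begin{theorem}\label{thm:kappa}
Let $\kappa\ge64$ and let $1\le r\le n$ be an integer. A scheme whose messages consist of $rn$ measurements each, or of $rn$ bits each, captures at most
$$K\Big(\frac r{\kappa^2n}+\frac{r^2}{n^2}\Big)$$
on $\cI_\kappa$. Conversely, $rn$ non-adaptive measurements of each factor suffice to capture $\max\{\frac r{3\kappa^2n},\frac{r^2}{n^2}\}$.
\end{theorem}
\begin{proof}
For the converse, sampling $r$ rows and $r$ columns captures $r^2/n^2$. Alternatively, let $S\in\R^{n\times r}$ have independent uniform entries $\pm1/\sqrt r$, as in \cite{Sar06}. The estimate $(AS)(S^\top B)$ is unbiased, with total variance at most $\frac2r\fro A^2\fro B^2\le\frac{2\kappa^2n}r\fro{AB}^2$. After rescaling, it captures $r/(3\kappa^2n)$.

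Now consider a scheme that captures $\delta$, and draw $(A,B)$ with $\ell=1$ and $\sigma=64/\kappa$. Then $\tau^2=\sigma^2/(32h)$. Let $\cE$ be the event that $\fro A^2,\fro B^2\le8h^2$ and $\fro Z^2\ge h^4/8$. On $\cE$,
$$\kappa^2n\fro{AB}^2\ge\kappa^2\cdot4h\cdot\frac{\sigma^2}{32h}\cdot\frac{h^4}8=64h^4\ge\fro A^2\fro B^2,$$
so $(A,B)\in\cI_\kappa$. For a fixed matrix $X$ and a standard matrix $\Xi$ with at least $h$ rows, Bernstein's inequality shows that $\fro{\Xi X}^2$ lies between $\frac12$ and $\frac32$ times its mean, except with probability $2e^{-ch}$. Applying this, or its transpose, one factor at a time to $F$, $FU$, $G$, $VG$ and $Z$ gives $\Pr[\cE^c]\le Ke^{-ch}$.

Let $\cV$ consist of $\cD$, both messages and the seed. Let $Y=C/\tau$ and $\pi=\Pr[\cE\mid\cV]$. The guarantee on $\cI_\kappa$ implies that
$$\delta\,\E\big[\one_\cE\fro Z^2\big]\le\E\big[\one_\cE\big(2\tr(Y^\top Z)-\fro Y^2\big)\big].$$
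Where $\pi\ge\frac12$, the conditional expectation given $\cV$ of the integrand on the right is at most
$$2\tr\big(Y^\top\E[\one_\cE Z\mid\cV]\big)-\tfrac12\fro Y^2\le2\fro{\E[\one_\cE Z\mid\cV]}^2\le4\fro{\E[Z\mid\cV]}^2+4\,\E\big[\one_{\cE^c}\fro Z^2\mid\cV\big].$$
The event $\pi<\frac12$ has probability at most $2\Pr[\cE^c]$, and there we bound the integrand by $\fro Z^2$. Proposition~\ref{prop:main}, Cauchy--Schwarz and $\E\fro Z^4\le Kh^8$ now give
$$\delta\,(1-Ke^{-ch})\le4\Gamma+Ke^{-ch}.$$
Here $\theta=rn/h^2\ge1/h$, so $\Gamma\le K(\theta^2+\sigma^2\theta)$. The theorem follows because $\theta\le Kr/n$ and $e^{-ch}\le K/n^2$.
\end{proof}

\begin{remark}
For $r\le cn$, Theorem~\ref{thm:kappa} shows that the best worst-case value of $\E\fro{C-AB}^2/\fro{AB}^2$ on $\cI_\kappa$, among unbiased schemes with $rn$ measurements per factor, is
$$\Theta\Big(\min\Big\{\frac{\kappa^2n}r,\ \frac{n^2}{r^2}\Big\}\Big).$$
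The second term is attained by multiplying the sampled block by $n^2/r^2$. Thus, under compression, the first bound in \eqref{eq:known} stays as it is and the factor $n/r$ in the second is squared. At no level of cancellation $\kappa\ge64$ does a scheme beat both by more than a constant. In particular, on unrestricted inputs some entry must have variance $\Omega(\fro{AB}^2/r^2)$, whereas \cite{Pag13,UW26} achieve $O(\fro{AB}^2/(nr))$.
\end{remark}

\section{Discussion}

The results make precise what is gained by sketching a product instead of its factors. To capture a fraction $\delta$, it is enough to keep $\delta n^2$ numbers about $AB$, while $\Theta(\sqrt\delta\,n^2)$ numbers are needed about each of $A$ and $B$. Gaussian inputs do not reveal this gap, because the players can agree in advance on a part of the inner dimension. Our bounds concern message size only. Sampling $\sqrt{rn}$ rows and columns also captures $r/n$ in $O(rn^2)$ time, so they do not bear on whether Gaussian matrices are the hardest inputs in terms of running time.

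Theorem~\ref{thm:words} restricts the word length from both sides. The condition $w\le\sqrt n$ comes from the error term in Lemma~\ref{lem:decouple}, and we expect that it can be removed. The lower condition on $w$ is more substantial, since our construction needs precision in order to hide $\Delta$. We do not know whether the worst-case rate for $\pm1$ matrices is linear or quadratic.

Finally, the quadratic loss disappears with enough interaction. If Alice passes $r$ random rows to Bob, he can forward $r$ rows of the product, and the referee captures $r/n$. We leave open whether a much shorter conversation, used only to align the two messages, already restores the linear rate.

\end{document}
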